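# Optimal and Parameter-Free Algorithms for Drawing Many Samples from Few Density Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many evaluations of an unnormalized $s$-Hölder density on $[0,1]^D$ are needed to draw $N$ independent samples from it. Earlier minimax theory covers adaptive rejection samplers, which spend an evaluation on every sample, and the classical squeeze method uses order $N^{D/(D+s)}$ evaluations. For densities bounded away from zero, we show that the optimal number over all algorithms is of order $N^{1-s/D}$ if $s<D/2$ and $N^{D/(D+2s)}$ if $s>D/2$. At $s=D/2$ it is $\sqrt N$ up to logarithms. Our sampler is exact, and its expected cost is matched by a lower bound for each individual density. A variant that knows neither the Hölder exponent nor the Hölder constant attains the same cost up to logarithms, with exponentially small error. Both algorithms adapt a tree search developed for performative risk minimization.

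## 1 Introduction

Many distributions are available only through an expensive routine that evaluates an unnormalized density. In a Bayesian inverse problem, for example, each evaluation may require solving a differential equation. The user often wants a large number of independent draws, so the relevant cost is the number of evaluations spent on the whole batch.

Formally, we may evaluate a function $f:[0,1]^D\to[0,\infty)$ of Hölder smoothness $s$ at points of our choice. Let
$$Z=\int f,\qquad p=f/Z .$$
The goal is to return $N$ points with joint law $p^{\otimes N}$ using as few evaluations as possible.

### 1.1 Existing Methods for Sampling from a Black-Box Density

In this subsection, $f$ is bounded above and below by positive constants.

Erraqabi et al. (2016) and Achddou et al. (2019) pose the problem of extracting as many independent samples as possible from $T$ evaluations. They study *adaptive rejection sampling*, in which each evaluation accepts or rejects one proposal. For $s\le1$, with the smoothness and a lower bound on $f$ known, Achddou et al. obtain $T-O(T^{1-s/D}\log^2T)$ samples in expectation. They also prove that every adaptive rejection sampler loses $\Omega(T^{1-s/D})$. This lower bound does not apply to other algorithms.

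Two classical methods produce more samples than evaluations.

- The *squeeze method* (Marsaglia, 1977; Devroye, 1986; Gilks and Wild, 1992) evaluates $f$ only when a proposal falls between a lower and an upper envelope. With envelopes built on a grid of mesh $\varrho$, its expected cost is of order $\varrho^{-D}+N\varrho^s$. The best mesh gives $N^{D/(D+s)}$.
- *Surrogate methods* sample from an approximation of $f$ (Marteau-Ferey et al., 2022; Holzmüller and Bach, 2025). An interpolant has error $\varrho^s$, and the joint law of $N$ draws is accurate when $N\varrho^{2s}$ is small. This costs $N^{D/(2s)}$ evaluations and is not exact.

To our knowledge, the optimal cost over all algorithms has not been determined for any $s$ and $D$. This leaves the following question.

> *How many evaluations do $N$ independent samples require, and can this number be attained without knowing the smoothness?*

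### 1.2 Our Contributions

We answer both parts. Define
$$\gamma=\min\Big\{\frac sD,\frac D{D+2s}\Big\},\qquad \eta=\frac{D-\gamma s}{D+s}=\max\Big\{1-\frac sD,\frac D{D+2s}\Big\}.$$

**Theorem 1 (Known Smoothness, Informal).** *For densities bounded above and below and $s\ne D/2$, order $N^\eta$ expected evaluations are necessary and sufficient for $N$ exact samples. This many are necessary even if total variation error $1/2$ is allowed. For an individual density, which may vanish, the optimal cost of exact sampling with Hölder bound $H$ is of order*
$$1+K\int\Big(1+\frac{Np(x)}K\Big)^{-\gamma}dx,\qquad K=\Big(\frac{NH}Z\Big)^{D/(D+s)} .$$

For all $s$ and $D$, the exponent $\eta$ is strictly smaller than both $D/(D+s)$ and $D/(2s)$. For a positive Lipschitz density on an interval, $T$ evaluations yield order $T^3$ samples. The squeeze method yields order $T^2$, and adaptive rejection sampling yields at most $T$.

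**Theorem 2 (Parameter-Free Case, Informal).** *One algorithm, given $N$, a budget $T$ and an upper bound on $s$, returns $N$ samples with exponentially small error whenever $T$ exceeds the cost in Theorem 1 by a factor of order $\log^{3/2}(NT)$.*

Our starting point is the method of Park et al. (2024) for performative risk minimization, which has two features. First, the feedback from a cell of a hierarchical partition gives a model of the objective on its children. This model is minimized exactly and at no cost, so only its error enters the analysis. Second, cells are opened by rank, with a quota for each depth, so the size of that error need not be known.

We use both features for sampling. The part of the density explained by a local model is sampled for free. The exact minimum of the model certifies a flat floor under the density. Our new step hides each parent-to-child correction in the Poisson fluctuations of this floor, so that most corrections are never evaluated. This works poorly where the floor is low. The optimal sampler therefore runs a tree search for the *minima* of $f$.

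Our results have three limitations. At $s=D/2$, the upper and lower bounds differ by a factor $\log^{3/2}N$. For $s>1$, the formula for densities that may vanish needs Assumption 2 below. Finally, the constants grow at least exponentially with $D$.

## 2 Related Work

### 2.1 Random Variate Generation

The closest work is Achddou et al. (2019). OS\* (Dymetman et al., 2012) and A\* sampling (Maddison et al., 2014) also combine sampling with tree search. They need valid bounds on the density and refine where their upper envelope is large. Holzmüller and Bach (2025) study the accuracy of a single draw from a smooth Gibbs density.

We use several known devices. Thinning is due to Lewis and Shedler (1979). Drawing from a known part of a law, and otherwise from the remainder, underlies the acceptance-complement method (Kronmal and Peterson, 1981) and maximal coupling (Thorisson, 2000). We apply it to the law of a whole point configuration. Evaluating the fine levels of a telescoping sum only rarely is the idea of unbiased multilevel estimation (Rhee and Glynn, 2015). Sample amplification (Axelrod et al., 2020) also exploits the fact that sampling noise masks small errors, but it is approximate and takes samples as input.

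### 2.2 Optimistic Optimization

Rank-based tree search without known smoothness goes back to Munos (2011). Exploring the depths in order, with a quota for each, is due to Bartlett et al. (2019). Park et al. (2024) combined this with the exact minimization of a model inside each cell. Our instance-wise lower bound is modeled on that of Bachoc et al. (2021) for certified Lipschitz optimization.

## 3 Preliminaries: Sampling with Local Models

An algorithm may choose its evaluation points adaptively and at random. Its *cost* is the number of evaluations. It is *exact* on a class if, for each $f$ in the class, it halts almost surely with output law $p^{\otimes N}$.

We write $\|\cdot\|$ for the sup norm on $\mathbb R^D$. For $s>0$ and $\ell=\lceil s\rceil-1$, let
$$|f|_s=\max_{|\alpha|=\ell}\ \sup_{x\neq y}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|}{\|x-y\|^{s-\ell}} .$$

**Assumption 1 (smoothness).** $f$ belongs to $\mathcal F(s,H)=\{f\ge0:\ \int f>0,\ |f|_s\le H\}$, where $H>0$.

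**Assumption 2 (comparability).** For some $\kappa\ge1$, we have $f(x)\le\kappa\,(f(y)+H\|x-y\|^s)$ for all $x,y$.

Assumption 2 holds with $\kappa=1$ whenever $s\le1$, and with $\kappa=\max f/\min f$ whenever $f>0$. A related condition is studied by Ray and Schmidt-Hieber (2017). Our algorithms do not use $\kappa$.

**Definition 3 (sampling complexity).** For $t>0$ and $A\subseteq[0,1]^D$, let
$$K_t=(tH)^{D/(D+s)},\qquad Q_t(A)=K_t\int_A\Big(1+\frac{tf}{K_t}\Big)^{-\gamma},\qquad Q(t)=Q_t([0,1]^D).$$
The *sampling complexity* of $f$ is $\mathcal Q_N=1+Q(N/Z)$.

If $H$ is fixed and $f$ is bounded above and below, then $\mathcal Q_N\asymp N^\eta$. For $a\ge1$,
$$a^\eta Q(t)\le Q(at)\le aQ(t),\qquad K_t\le\max\{tZ,\,2Q(t)\}.\tag{1}$$
The first claim holds because replacing $t$ by $at$ multiplies $K_t$ by $a^{D/(D+s)}$ and $t/K_t$ by $a^{s/(D+s)}$. The second follows from Jensen's inequality, which gives $Q(t)\ge K_t(1+tZ/K_t)^{-\gamma}$.

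**Local models.** A *cell* $P$ of depth $h$ is a dyadic cube of side $2^{-h}$ and volume $|P|=2^{-Dh}$. Fix an integer $r\ge s$. To *fit* $P$ is to evaluate $f$ at the $r^D$ midpoints of a regular grid on $P$ and form the interpolating polynomial $f_P$, of degree less than $r$ in each variable. To *open* $P$ is to fit it and its $2^D$ children. This costs at most $c_0=(2^D+1)r^D$. The *score* of $P$ is the minimum of $f_P$ over the closed cell.

Let $f_h$ equal $f_P$ on each cell $P$ of depth $h$. On such a cell, a Taylor polynomial of degree $\ell$ has error at most $e^DH2^{-sh}$. Interpolation reproduces that polynomial and has bounded norm. Hence $|f-f_h|\le c_1H2^{-sh}$ for some $c_1=c_1(D,r)\ge1$. With
$$\lambda=tf,\qquad\lambda_h=tf_h,\qquad w_h=2c_1tH2^{-sh},$$
we obtain
$$|\lambda-\lambda_h|\le w_h/2,\qquad|\lambda_{h+1}-\lambda_h|\le w_h.\tag{2}$$

**Poisson processes.** Let $\mathrm{PP}(g)$ be the Poisson process with intensity $g$. We use the following standard facts.

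- A union of independent Poisson processes is a Poisson process, and the intensities add.
- Given their number, the points of $\mathrm{PP}(tf)$, in random order, are independent with law $p$.
- If $0\le g\le v$, then keeping each point $x$ of $\mathrm{PP}(v)$ with probability $g(x)/v$ gives $\mathrm{PP}(g)$. This is *thinning*.
- For a constant $a>0$ and a function $u\ge0$, the density of $\mathrm{PP}(a+u)$ with respect to $\mathrm{PP}(a)$ is $R(\Pi)=e^{-\int u}\prod_{x\in\Pi}(1+u(x)/a)$.

We also use Chernoff's bounds. If $U$ is a sum of independent variables, each Poisson or $[0,1]$-valued, and $\mathbb EU=m\le\bar m$, then
$$\mathbb P[U\le m/2]\le e^{-m/8},\qquad\mathbb P[U\ge2\bar m]\le e^{-\bar m/3}.\tag{3}$$

Unless stated otherwise, the constants in $\lesssim$ and $\gtrsim$ depend only on $D,s,r,\kappa$.

## 4 Tree-Search Framework for Exact Sampling

It suffices to simulate $\mathrm{PP}(tf)$ with $tZ$ of order $N$. Suppose that a cell has a known flat mass $\mu$ and an unknown correction of mass at most $\Delta$. Thinning would spend $\Delta$ evaluations on the correction. However, the correction changes the law of the point count by only about $\Delta/\sqrt\mu$. Our first subroutine evaluates the correction with a probability of this smaller order.

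Let $P$ be a cell of depth $h$ and let $a,v>0$. The unknown function $u=v+\lambda_{h+1}-\lambda_h$ on $P$ is a polynomial on each child of $P$. It therefore lies in a known space of dimension $k=(2r)^D$. Let $\varphi_1,\dots,\varphi_k$ be a basis of this space that is orthonormal for the uniform probability measure on $P$. For a finite set $\Pi\subset P$, define
$$\xi_i(\Pi)=\sum_{x\in\Pi}\varphi_i(x)-a\int_P\varphi_i,\qquad S(\Pi)=\frac{2v}a\|\xi(\Pi)\|_2+\frac{2v^2}{a^2}\,\#\Pi .$$
Computing $S$ requires no evaluation of $f$.

> **Subroutine** $\mathrm{Layer}(P,a,v)$
>
> 1. Draw $\Pi\sim\mathrm{PP}(a)$ on $P$. With probability $e^{-S(\Pi)}$, return $\Pi$.
> 2. Otherwise open $P$, which reveals $u$ and hence $R$.
> 3. Repeatedly draw $\Pi'\sim\mathrm{PP}(a+u)$ on $P$, and return it with probability $1-e^{-S(\Pi')}/R(\Pi')$.

**Lemma 4.** *If $v\ge w_h$, then $\mathrm{Layer}(P,a,v)$ returns $\mathrm{PP}(a+u)$ exactly. It opens $P$ with probability at most $4v\sqrt{k|P|/a}$.*

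The next subroutine shares the floor of a fitted cell among all finer scales. For a cell $P$ of depth $h$, define
$$\mu_P=\max\{1,\ t|P|\operatorname{score}(P)\},\qquad J_P=\begin{cases}0,&\mu_P<1024,\\ \lceil D^{-1}\log_2\mu_P\rceil,&\mu_P\ge1024.\end{cases}$$
Write $J=J_P$. The subroutine takes *widths* $v_0,\dots,v_J$. If $J\ge1$, it also takes positive *weights* $\beta_0,\dots,\beta_{J-1}$ with sum one. We set $\beta_J=1$ by convention.

> **Subroutine** $\mathrm{Fill}(P,v,\beta)$
>
> 1. If $J=0$, set $g=\max\{\lambda_h-v_0,0\}$ and $g'=\lambda-g$. If $J\ge1$, set
> $$b=\frac{\mu_P}{|P|},\qquad g=\lambda_h-\frac b2-\sum_{j=0}^Jv_j,\qquad g'=v_J+\lambda-\lambda_{h+J}.$$
> 2. Draw $\mathrm{PP}(g)$ on $P$. This needs no evaluation.
> 3. For each $j<J$ and each cell $P'\subseteq P$ of depth $h+j$, run $\mathrm{Layer}(P',\beta_jb/2,v_j)$.
> 4. Draw $\mathrm{PP}(g')$ on $P$ by thinning $\mathrm{PP}(2v_J)$.
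> 5. Return the union of these independent draws.

**Lemma 5.** *Suppose that $w_{h+j}\le v_j\le\sqrt{\mu_P}/|P|$ for $0\le j\le J$. Then $\mathrm{Fill}$ returns $\mathrm{PP}(\lambda)$ on $P$. Its cost is at most $c_0U$, where $U$ is a sum of independent Bernoulli and Poisson variables and*
$$c_0\,\mathbb EU\le c_2\sum_{j=0}^J\frac{v_j|P|\,2^{Dj/2}}{\sqrt{\beta_j\mu_P}},\qquad c_2=64c_0\sqrt k .$$

Let $\Delta_P=w_h|P|$. We call $P$ *resolved* if $\Delta_P^2\le\mu_P$, which is exactly when the choice $v_j=w_{h+j}$ satisfies the hypothesis of Lemma 5. All sufficiently deep cells are resolved.

> **Algorithm 1** LazyExact
>
> **Input:** $N,s,H$. Take $r=\lceil s\rceil$, fit the root, and set $\bar Z=\int f_0+c_1H$.
>
> **For** $t=N/\bar Z,\ 2N/\bar Z,\ 4N/\bar Z,\dots$
>
> 1. Starting from the root, open unresolved leaves until every leaf is resolved.
> 2. On each leaf $P$, of depth $h$, run $\mathrm{Fill}$ with $v_j=w_{h+j}$ and weights $\beta_j\propto2^{(D-2s)j/3}$.
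> 3. If this round produced at least $N$ points, **return** $N$ of them, drawn uniformly without replacement. Otherwise discard them.

The following lemma relates the search and the filling to Definition 3.

**Lemma 6.** *Under Assumptions 1 and 2, the following hold for every $t>0$.*

*(a) The number of unresolved cells, over all depths, is $\lesssim Q(t)$.*

*(b) If $P$ is resolved and has depth $h$, then $\mu_P\le\max\{1,2\int_P\lambda\}$, and*
$$\frac{w_{h+j}|P|\,2^{Dj/2}}{\sqrt{\mu_P}}\lesssim Q_t(P)\qquad\text{for }0\le j\le J_P .$$

**Theorem 7.** *Algorithm 1 is exact on $\mathcal F(s,H)$. Under Assumption 2, its expected cost is $\lesssim\mathcal Q_N$ if $s\ne D/2$, and $\lesssim\mathcal Q_N\log^{3/2}(2+N)$ if $s=D/2$.*

The proofs are in Appendix A.

The bound can be expressed through the near-optimality dimension (Grill et al., 2015) of the problem of minimizing $f$. Fix $f$, and suppose that $O(2^{sdh})$ cells of depth $h$ meet $\{f\le2^{-sh}\}$, where $d\le D/s$. Then $\{f\le\epsilon\}$ has volume $O(\epsilon^{D/s-d})$. Splitting the integral in Definition 3 over dyadic level sets gives
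$$\mathcal Q_N=\tilde O\big(N^\eta+N^{sd/(D+s)}\big).$$
If $f$ vanishes on an open set, then $\mathcal Q_N\asymp N^{D/(D+s)}$, the rate of the squeeze method.

## 5 Parameter-Free Setting

Algorithm 1 uses $s$ and $H$ to decide which cells to open and to set the widths. At a fixed depth, being unresolved is a threshold condition on the score, so ranks can replace the unknown threshold. Only logarithmically many depths matter, and we give each the same quota. We treat the widths similarly: each depth receives the largest width that its share of the budget can pay for.

Below, $h_P$ is the depth of $P$. The constants $c_0$ and $c_2$ depend only on $D$ and $r$.

> **Algorithm 2** LazyRank
>
> **Input:** $N$, budget $T$, order $r$. Set $L=\lceil\log_2(NT)\rceil+2$ and $B=\lfloor T/(4c_0L)\rfloor$.
>
> *Exploration phase.* Fit the root. For $h=0,\dots,L-2$, open the $B$ fitted cells of depth $h$ with the smallest scores, or all of them if there are fewer than $B$.
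>
> *Calibration phase.* Let $\hat Z$ be the average of $f$ at $\lfloor T/4\rfloor$ independent uniform points, and set $t=4N/\hat Z$. For each $h$ for which the following sum over leaves is nonempty, set
> $$A_h=\sum_{P:\ h_P\le h\le h_P+J_P}\frac{|P|\,2^{D(h-h_P)/2}}{\sqrt{\mu_P}},\qquad\hat w_h=\frac T{4c_2L^{3/2}A_h}.$$
>
> *Sampling phase.* On each leaf $P$, run $\mathrm{Fill}$ with equal weights and $v_j=\min\{\hat w_{h_P+j},\sqrt{\mu_P}/|P|\}$. **Return** $N$ of the resulting points, drawn uniformly without replacement.

The algorithm aborts and returns arbitrary points if $\hat Z=0$, if the budget would be exceeded, or if fewer than $N$ points appear. It also aborts if it finds $u\notin[0,2v]$ in $\mathrm{Layer}$ or $g'\notin[0,2v_J]$ in $\mathrm{Fill}$.

**Theorem 8.** *Algorithm 2 makes at most $T$ evaluations. Suppose that $f$ satisfies Assumptions 1 and 2 for some $s\le r$, $H$ and $\kappa$. There are $C=C(D,s,r,\kappa)$ and $c=c(D,r)>0$ such that, if $T\ge CL^{3/2}\mathcal Q_N$, then*
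$$\mathrm{TV}\big(\text{output law},\,p^{\otimes N}\big)\le4\exp\Big(-c\min\Big\{N,\frac T{\|p\|_\infty}\Big\}\Big).$$
*Moreover, $\|p\|_\infty\le4\kappa\mathcal Q_N$.*

The proof is in Appendix B. If $N$ is small, one can request more samples and discard the surplus.

## 6 Lower Bounds

The first lower bound shows that, for $s\neq D/2$, Theorem 7 is tight on each individual density.

**Theorem 9.** *Let $f\in\mathcal F(s,H/2)$ satisfy Assumption 2. Every algorithm that is exact on $\mathcal F(s,H)$ has expected cost $\gtrsim\mathcal Q_N$ on $f$.*

Take $f\equiv1$ and let $H\to\infty$. It follows that no algorithm with finite expected cost is exact for all $H$. Some error in Theorem 8 is therefore unavoidable.

The second bound shows that allowing error does not improve the worst-case exponent. Let $\mathcal F_0(s,H)$ be the set of $f\in\mathcal F(s,H)$ with $\int f=1$ and $1/2\le f\le3/2$.

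**Theorem 10.** *There are $c>0$ and $N_0$, depending on $D,s,H$, such that the following holds for $N\ge N_0$. If an algorithm makes at most $T$ evaluations and has total variation error at most $1/2$ on every $f\in\mathcal F_0(s,H)$, then $T\ge cN^\eta$.*

By Markov's inequality, stopping Algorithm 1 at a large multiple of its bound on the expected cost introduces only a small error. Hence, at any fixed error level in $(0,1/2]$, the largest number of samples obtainable on $\mathcal F_0(s,H)$ from $T$ evaluations is
$$\Theta\big(T^{D/(D-s)}\big)\ \text{ if }s<D/2,\qquad\Theta\big(T^{1+2s/D}\big)\ \text{ if }s>D/2 .$$

Theorem 7 bounds the cost in expectation, and Theorem 8 allows a small error. One of these two relaxations is necessary. With a hard budget and no error, the limit of one sample per evaluation applies to all algorithms.

**Proposition 11.** *Suppose that an algorithm makes at most $T$ evaluations and may declare failure. Suppose also that, for every $f\in\mathcal F_0(s,H)$, it succeeds with positive probability and its output given success has law $p^{\otimes N}$. Then $N\le T$.*

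The proofs are in Appendix C.

## Appendix A. Analysis of LazyExact

### A.1 Exactness and Cost of the Subroutines

**Proof of Lemma 4.** By (2), $0\le u\le2v$. Write $u=\sum_iu_i\varphi_i$, so that $\sum_iu_i^2\le4v^2$. Since $\log(1+y)\ge y-y^2/2$ for $y\ge0$,
$$\log R(\Pi)\ge\frac1a\sum_iu_i\,\xi_i(\Pi)-\frac{2v^2}{a^2}\#\Pi\ge-S(\Pi).$$
Thus the number used in step 3 is a probability.

Let $\mathbb E_a$ denote expectation under $\mathrm{PP}(a)$. Step 2 is reached with probability $q=\mathbb E_a[1-e^{-S}]>0$. Each trial in step 3 succeeds with probability $\mathbb E_a[R-e^{-S}]=q$, and the accepted configuration has density $(R-e^{-S})/q$ with respect to $\mathrm{PP}(a)$. The output therefore has density $e^{-S}+(R-e^{-S})=R$, as required.

Under $\mathrm{PP}(a)$, each $\xi_i$ has mean zero and variance $a|P|$. With $\chi=v\sqrt{|P|/a}$, this gives
$$q\le\min\{1,\mathbb E_aS\}\le\min\{1,\,2\sqrt k\,\chi+2\chi^2\}\le4\sqrt k\,\chi .\qquad\blacksquare$$

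**Proof of Lemma 5.** Write $\mu=\mu_P$. If $J=0$, then $g\ge0$ and $\lambda=g+g'$. Also $0\le g'\le2v_0$, by (2) and $\lambda\ge0$.

If $J\ge1$, then $\mu\ge1024$, so $J+1\le\log_2\mu+2\le\sqrt\mu/2$. Hence $\sum_jv_j\le b/2$. Since $\lambda_h\ge b$ on $P$, we have $g\ge0$. By (2), $0\le g'\le2v_J$. Telescoping gives
$$\lambda=g+\sum_{j<J}\Big(\frac{\beta_jb}2+v_j+\lambda_{h+j+1}-\lambda_{h+j}\Big)+g'.$$
In both cases, exactness follows from Lemma 4, thinning and superposition.

Let $U$ count the openings in step 3 and the proposals in step 4. An opening costs at most $c_0$. A proposal needs one value of $f$ and one fit, which also costs at most $c_0$. Level $j$ has $2^{Dj}$ cells of volume $2^{-Dj}|P|$, so Lemma 4 gives
$$\mathbb EU\le4\sqrt{2k}\sum_{j<J}\frac{v_j|P|\,2^{Dj/2}}{\sqrt{\beta_j\mu}}+2v_J|P| .$$
In both cases $2^{DJ/2}\ge\sqrt\mu/32$, which puts the last term in the stated form. $\blacksquare$

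### A.2 Bounds under the Hierarchical Partition

**Proof of Lemma 6.** Write $K=K_t$, $\mu=\mu_P$ and $\Delta=\Delta_P$. By definition,
$$\Delta=2c_1(K|P|)^{1+s/D}.\tag{4}$$
In particular, $K|P|\le\max\{1,\Delta\}\le\mu+\Delta$.

Apply Assumption 2 with $y$ a minimizer of $f_P$. By (2) and $c_1\ge1$, we get $\lambda(x)|P|\le\kappa(\mu+\Delta)$ for $x\in P$. Therefore
$$(K+\lambda(x))\,|P|\le2\kappa(\mu+\Delta)\qquad\text{for all }x\in P.\tag{5}$$

(a) If $P$ is unresolved, then $\Delta^2>\mu\ge1$, so $\mu+\Delta\le2\Delta^2$. By (4) and (5), $1+\lambda(x)/K\lesssim(K|P|)^{1+2s/D}$ on $P$. Hence
$$\frac1{|P|}\lesssim K\Big(1+\frac{\lambda(x)}K\Big)^{-D/(D+2s)}\le K\Big(1+\frac{\lambda(x)}K\Big)^{-\gamma}.$$
For fixed $x$, the sum of $1/|P|$ over the unresolved cells containing $x$ is at most twice its largest term. The integral of this sum over $x$ is the number of unresolved cells, which proves (a).

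(b) Here $\Delta\le\sqrt\mu\le\mu$. If $\mu>1$, then $\mu\le\int_P\lambda_h\le\int_P\lambda+\Delta/2$, and so $\mu\le2\int_P\lambda$.

The quantity to be bounded equals $\Delta\,2^{(D/2-s)j}/\sqrt\mu$. By (5),
$$Q_t(P)\gtrsim(K|P|)^{1+\gamma}\mu^{-\gamma}.\tag{6}$$

Suppose that $s\le D/2$. Then $\gamma=s/D$, and by (4) the right side of (6) is of order $\Delta\mu^{-s/D}$. Since $2^{Dj}\le2^D\mu$, we have $\Delta\,2^{(D/2-s)j}/\sqrt\mu\lesssim\Delta\mu^{-s/D}$.

Suppose that $s>D/2$. Then $1+\gamma=2\gamma(1+s/D)$, so the right side of (6) is of order $(\Delta/\sqrt\mu)^{2\gamma}$. This is at least $\Delta/\sqrt\mu$, because $2\gamma<1$ and $\Delta\le\sqrt\mu$. Finally, $2^{(D/2-s)j}\le1$. $\blacksquare$

### A.3 Proof of Theorem 7

Let $t_i=2^iN/\bar Z$. By Lemma 5, the rounds produce independent processes $\mathrm{PP}(t_if)$. The stopping rule depends only on their sizes, so the output has law $p^{\otimes N}$.

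Let $\Lambda(x)=1$ if $s\ne D/2$, and $\Lambda(x)=\log^{3/2}(2+x)$ otherwise. Consider a round with parameter $t$. The root has already been fitted, so step 1 costs $\lesssim Q(t)$ by Lemma 6(a).

Put $y_j=2^{(D/2-s)j}$. The weights are proportional to $y_j^{2/3}$, so Lemma 5 bounds the expected cost of a leaf $P$ by
$$c_2\frac{\Delta_P}{\sqrt{\mu_P}}\Big[\Big(\sum_{j<J_P}y_j^{2/3}\Big)^{3/2}+y_{J_P}\Big].$$
If $s\ne D/2$, the sum is geometric, and the bracket is $\lesssim\max_{j\le J_P}y_j$. If $s=D/2$, the bracket is $J_P^{3/2}+1\lesssim\Lambda(tZ)$, because $\mu_P\le\max\{1,2tZ\}$. By Lemma 6(b), the leaf costs $\lesssim Q_t(P)\Lambda(tZ)$ in expectation. Summing over the leaves, the round costs $\lesssim Q(t)\Lambda(tZ)$.

Since $\bar Z\ge Z$, we have $t_0Z\le N$. Let $i^*$ be the first index with $t_{i^*}Z\ge2N$, so that $t_{i^*}Z<4N$. By (1), the rounds up to $i^*$ cost $\lesssim Q(N/Z)\Lambda(N)$ in total.

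For $m\ge0$, round $i^*+m+1$ is reached with probability at most $\exp(-2^m/4)$, by (3). If it is reached, its expected cost is $\lesssim2^m(m+1)^{3/2}Q(N/Z)\Lambda(N)$, by (1). Summing over $m$ and adding the cost of the root proves the theorem. $\blacksquare$

## Appendix B. Analysis of LazyRank

### B.1 The Normalizing Constant

Let $M=\max f$ and $\varrho=(M/(2\kappa H))^{1/s}$. By Assumption 2, $f\ge M/(2\kappa)$ within distance $\varrho$ of a maximizer. Hence $Z\ge\frac M{2\kappa}\min\{1,\varrho\}^D$. Rearranging and using (1),
$$\|p\|_\infty=M/Z\le2\kappa\max\{1,K_{1/Z}\}\le4\kappa\mathcal Q_N.\tag{7}$$

Let $E$ be the event $Z/2\le\hat Z\le2Z$. Applying (3) to the values of $f/M$ gives
$$\mathbb P[E^c]\le2\exp\big(-\lfloor T/4\rfloor/(8\|p\|_\infty)\big).\tag{8}$$

### B.2 Proof of Theorem 8

We take $C$ large enough for each step below. Then $B\ge1$, and each of the first two phases costs at most $T/4$. Condition on a value of $\hat Z$ in $E$. Then $2N\le tZ\le8N$, and (1) gives $Q(t)\le8\mathcal Q_N$ and $K_t\le16N\mathcal Q_N$.

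*Every leaf is resolved.* By Lemma 6(a), there are at most $B$ unresolved cells. At a given depth, each unresolved cell has a strictly smaller score than each resolved cell. Thus every fitted unresolved cell of depth at most $L-2$ is opened. A cell of depth $L-1$ has $K_t|P|\le16\mathcal Q_N/T$, so it is resolved by (4).

*Only the depths $0,\dots,L-1$ occur.* This is clear for leaves with $J_P=0$. Suppose that $J_P\ge1$. The score of $P$ is at most the value of $f$ at an interpolation node. By (7), $\mu_P/|P|\le8N\|p\|_\infty\le NT$. Therefore
$$h_P+J_P\le1+D^{-1}\log_2(\mu_P/|P|)\le L-1.$$

*The widths are valid.* The leaves are resolved and disjoint, so Lemma 6(b) gives $w_hA_h\lesssim Q(t)\le8\mathcal Q_N$. Since $T\ge CL^{3/2}\mathcal Q_N$, it follows that $\hat w_h\ge w_h$. On a resolved leaf we also have $w_{h_P+j}\le\sqrt{\mu_P}/|P|$. Hence Lemma 5 applies to every leaf. If the budget is ignored, the sampling phase produces $\mathrm{PP}(tf)$ exactly.

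*The budget suffices.* All weights are at least $1/L$. By Lemma 5, the sampling phase costs at most $c_0U$, where $U$ is a sum of independent Bernoulli and Poisson variables and
$$c_0\,\mathbb EU\le c_2\sqrt L\sum_h\hat w_hA_h\le T/4.$$
By (3), this cost exceeds $T/2$ with probability at most $e^{-T/(12c_0)}$.

By (3) again, fewer than $N$ points appear with probability at most $e^{-N/4}$. The output can therefore be coupled with a draw from $p^{\otimes N}$ so that the two agree outside these two events and $E^c$. Adding (8) and using $\|p\|_\infty\ge1$ completes the proof. $\blacksquare$

## Appendix C. Proofs of the Lower Bounds

### C.1 Proof of Theorem 9

Take $t=N/Z$ and $K=K_t$. For a cell $P$, put
$$m_P=\int_P\lambda,\qquad\delta_P=(K|P|)^{1+s/D}.$$
Integrating Assumption 2 gives
$$m_P\le\kappa\,(\lambda(x)|P|+\delta_P)\qquad\text{for all }x\in P.\tag{9}$$

Fix a smooth $\phi\ge0$ supported inside the open unit cube, with $|\phi|_s\le1/2$ and $I=\int\phi\in(0,1]$. If $P$ has depth $h$ and lowest corner $x_P$, then
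$$f^P(x)=f(x)+H2^{-sh}\phi\big(2^h(x-x_P)\big)$$
lies in $\mathcal F(s,H)$. The probability of $P$ is $m_P/N$ under $f$, and $(m_P+I\delta_P)/(N+I\delta_P)$ under $f^P$.

Let $\tau_P$ be the total variation distance between the laws of $N$ samples from $f$ and from $f^P$. Runs on these two functions with the same randomness coincide unless the interior of $P$ is queried. On input $f$, such a query therefore has probability at least $\tau_P$. For any partition of the cube into cells,
$$\mathbb E[\text{cost}]\ge\sum_P\tau_P.\tag{10}$$
Call a cell *ordinary* if $m_P\le N/2$. The root is not ordinary, and a partition contains at most one cell that is not ordinary. Below we drop the subscript $P$ from $m$ and $\delta$.

**Case $s\ge D/2$.** Put $\bar m=\max\{1,m\}$, and partition the cube into the maximal cells with $\delta^2\le\bar m$.

Each such cell has $Q_t(P)\le2\kappa$. Indeed, if $m\le4\kappa^2$, then $\delta\le2\kappa$ and $Q_t(P)\le K|P|\le2\kappa$. Otherwise $\delta\le m/(2\kappa)$, so (9) gives $\lambda|P|\ge m/(2\kappa)$ on $P$. Then
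$$Q_t(P)\le(K|P|)^{1+\gamma}(2\kappa/m)^\gamma=(2\kappa\delta^2/m)^\gamma\le2\kappa .$$

Now let $P$ be ordinary. Its parent violates the defining condition, so $\delta\ge2^{-(D+s)}\sqrt{\bar m}$. The number of samples in $P$ is binomial, with mean $m$ under $f$ and mean $m+\zeta$ under $f^P$, where
$$\zeta=\frac{I\delta\,(N-m)}{N+I\delta}\in[I\delta/4,\ \delta].$$
Each variance is at most the corresponding mean. Integrate the count minus $m$ against the difference of the two laws. By the Cauchy–Schwarz inequality,
$$\zeta^2\le2\tau_P\,(2m+\zeta+\zeta^2)\le8\tau_P\bar m .$$
Hence $\tau_P\gtrsim1\gtrsim Q_t(P)$.

**Case $s<D/2$.** Partition the cube into the maximal cells with $m+\delta\le1$. Each has $\delta\le K|P|\le1$, and so $Q_t(P)\le1$.

Let $P$ be ordinary. Its parent violates the defining condition, so (9), applied to the parent, gives $\lambda|P|+\delta\gtrsim1$ on $P$. Thus $(K+\lambda)|P|\gtrsim1$ on $P$, and
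$$Q_t(P)\lesssim(K|P|)^{1+\gamma}=\delta .$$
Under $f$, the probability that $P$ contains no sample is $(1-m/N)^N\ge4^{-m}\ge1/4$. Under $f^P$, this probability is multiplied by $(1+I\delta/N)^{-N}\le1/(1+I\delta)$. Hence $\tau_P\ge I\delta/8\gtrsim Q_t(P)$.

In both cases, (10) gives $\mathbb E[\text{cost}]\ge cQ(t)-C$ for constants $c,C>0$. The class also contains two functions with disjoint supports, so an exact algorithm makes at least one evaluation almost surely. These two bounds together give $\mathbb E[\text{cost}]\gtrsim1+Q(t)$. $\blacksquare$

### C.2 Proof of Theorem 10

Here constants may also depend on $H$. Fix a smooth $\psi$ supported in $[1/4,3/4]^D$, with $\int\psi=0$, $|\psi|\le1$ and $I=\int\psi^2>0$. Let $\psi_1,\dots,\psi_n$ be its dilated copies on the $n=2^{Dh}$ cells of depth $h$. For $\sigma\in\{\pm1\}^n$, set
$$f_\sigma=1+\epsilon\sum_j\sigma_j\psi_j,\qquad\epsilon=2^{-sh}\min\Big\{\frac12,\frac H{2|\psi|_s}\Big\}.\tag{11}$$
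The supports lie inside distinct cells, so $|\sum_j\sigma_j\psi_j|_s\le2\cdot2^{sh}|\psi|_s$. Hence $f_\sigma\in\mathcal F_0(s,H)$.

Draw $\sigma$ uniformly, and let each evaluation reveal the sign of its cell. For statistics $Y_1,\dots,Y_n$ of the output $X_1,\dots,X_N$, put $W=\sum_j\sigma_jY_j$. Given the algorithm's randomness and the revealed signs, the output is fixed and the remaining signs are independent and uniform. By Chebyshev's inequality, with probability at least $15/16$,
$$W\le\sum_{j\text{ revealed}}|Y_j|+4\|Y\|_2.\tag{12}$$
Consider an event that has probability at least $3/4$ under $f_\sigma^{\otimes N}$ for every $\sigma$. Under the algorithm it has probability at least $1/4$, so it occurs together with (12) with positive probability.

**Case $s\ge D/2$.** Take the least $h$ with $N\epsilon^2\le n$, so that $N\epsilon^2\asymp N^{D/(D+2s)}$. Let $Y_j=\sum_i\psi_j(X_i)$. Under $f_\sigma^{\otimes N}$,
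$$\mathbb EW=N\epsilon I,\qquad\operatorname{Var}W\le N,\qquad\mathbb E\|Y\|_2^2\le N+N^2\epsilon^2/n\le2N.$$
For large $N$, the event $\{W\ge N\epsilon I/2,\ \|Y\|_2\le6\sqrt N\}$ thus has probability at least $3/4$. By (12) and the Cauchy–Schwarz inequality,
$$N\epsilon I/2\le6\sqrt N(\sqrt T+4).$$
Hence $T\gtrsim N\epsilon^2\asymp N^\eta$ for large $N$.

**Case $s<D/2$.** Take the least $h$ with $n\ge N$, so that $N\epsilon\asymp N^{1-s/D}$, which grows faster than $\sqrt N$. Let $Y_j=\psi_j(X_i)$ if $X_i$ is the only output point in cell $j$, and let $Y_j=0$ otherwise. Then $|Y_j|\le1$ and $\|Y\|_2\le\sqrt N$.

Each cell has probability $1/n$ under $f_\sigma$, so
$$\mathbb EW=N\epsilon I(1-1/n)^{N-1}\ge N\epsilon I/e .$$
Moving one point changes $W$ by at most $4$, so $\operatorname{Var}W\le8N$ by the Efron–Stein inequality. For large $N$, we therefore have $W\ge N\epsilon I/4$ with probability at least $3/4$. By (12),
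$$T\ge N\epsilon I/4-4\sqrt N\gtrsim N^\eta.\qquad\blacksquare$$

### C.3 Proof of Proposition 11

We use the representation of decision trees by polynomials (Nisan and Szegedy, 1994). Take the family (11) with $n\ge N+T$. For fixed internal randomness, the algorithm is a decision tree of depth at most $T$ in $\sigma$. The expectation of any bounded function of its output is therefore a multilinear polynomial in $\sigma$ of degree at most $T$.

In particular, the success probability $\pi(\sigma)$ is a nonzero polynomial of this kind. Choose a monomial that occurs in $\pi$, and distinct indices $j_1,\dots,j_N$ that do not occur in this monomial. By exactness,
$$\mathbb E\Big[\mathbf 1_{\text{success}}\prod_{i=1}^N\psi_{j_i}(X_i)\Big]=\Big(\frac{\epsilon I}n\Big)^N\pi(\sigma)\,\sigma_{j_1}\cdots\sigma_{j_N}.$$
On $\{\pm1\}^n$, multiplication by $\sigma_{j_1}\cdots\sigma_{j_N}$ permutes the multilinear monomials. The right side thus has degree at least $N$, while the left side has degree at most $T$. $\blacksquare$
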